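# SELF-DITHERING DIFFUSION: WHEN ROUND-TO-NEAREST ACTIVATIONS NEED NO DE-BIASING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Stochastic rounding (SR) has twice the error variance of round-to-nearest (R2N), but its errors average out over the steps of a diffusion sampler. We ask how correlated the R2N errors of different steps actually are. We study smooth networks with exact weights, whose activations are rounded to uniform grids of spacing of order $\delta$. Each unit's grid offset and scale are drawn once and then kept fixed.

For networks of any depth whose activations move non-degenerately along the trajectory, we find the asymptotic mean square of the first-order error after $T$ steps. It is half that of SR when $1\ll T\ll1/\delta$, and it levels off at $O(\delta^3)$ rather than at order $\delta^2$. The true error agrees with the first-order error in probability.

For wide networks with dense Jacobians, we show that rounding in early layers dithers all later ones. With unit gains and $L$ equally sensitive layers, using SR in the first layer alone gives asymptotically at most $(L+1+T/1100)/(2L)$ times the first-order mean square error of using it everywhere, even for static inputs. For a wide, deep linear denoiser, SR overtakes pure R2N in this measure only after $\Theta(L/\delta)$ steps.

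## 1 INTRODUCTION

A diffusion sampler calls one network many times and adds up its outputs. Errors that repeat from step to step therefore cost more than errors that change. *De-biasing Diffusion* (Anonymous), which we call DD, uses this observation to recommend SR for weights and activations. Its analysis assumes that the R2N errors of any two steps have a fixed correlation $\bar c>0$. It concludes that the probability of SR losing to R2N decays exponentially in the number of steps.

For weights, a fixed correlation is natural, since each weight is rounded once. Activations are different. They move across the grid during sampling, and each is also disturbed by the rounding of all earlier layers. This raises two questions: what is the step-to-step correlation of R2N activation errors in a deep network, and which layers need random rounding?

We answer both for uniform grids with fixed random offsets and scales. Our starting point is that the difference between two R2N forward passes propagates through the network as a *stochastically rounded* signal. This has four consequences.

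- **Steps.** For moving activations, we obtain the limiting correlations and the first-order mean square error at any depth (Theorem 1). In the notation of DD, the effective $\bar c$ is $O(\delta)$.
- **Feedback.** Errors move the trajectory and so change later rounding decisions. For moving activations and many steps, this effect is negligible in probability (Theorem 2).
- **Depth.** In wide networks with dense Jacobians, a small decorrelation in the first layer makes the correlation decay exponentially with depth (Theorem 3). The weights need not be random. At unit gain, one SR layer then removes almost all of the first-order bias (Corollary 2).
- **Crossover.** For a wide, deep linear denoiser, the number of steps that SR needs to win in first-order mean square is proportional to the depth (Theorem 4).

## 2 RELATED WORKS

For a single quantizer, the autocorrelation of the error goes back to Bennett (1948), and the effect of a uniform offset to Schuchman (1964). Wang & Wang (2026) use a fixed random threshold to couple successive roundings of weights. Lemma 1 collects these one-unit facts, which we do not claim as new.

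Henrici (1962) models roundoff in ODE solvers as independent noise. For a single rounding of a smooth family of values, errors of order $\delta^{3/2}$ are known in frame quantization (Wang & Xu, 2012). Here the roundings are nested to any depth, and their decorrelation is proved rather than assumed.

Blumenfeld et al. (2019) develop a mean-field theory for quantized networks with random weights. Bich et al. (2026) use the function $F$ of Section 4.3 to describe one rounding of two activations with a Gaussian difference. *Cotangent Caching* (2026) argues heuristically that each rounding takes the square root of a small discrepancy. Theorem 3 proves a version of this mechanism for deterministic weights.

Khilar (2026) observes that R2N can lead early and fall behind later in recurrent state caches. Chatelain & de Oliveira Castro (2026) find that the better rounding mode depends on the site within a transformer. We are not aware of earlier theorems on the accumulated error of nested R2N in a sampler.

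## 3 PRELIMINARIES

### 3.1 NETWORK QUANTIZATION

A network has scalar units $j=1,\dots,J$, with
$$a_j=\varphi_j(x,t,a_1,\dots,a_{j-1}),\qquad f(x,t)=\varphi_{\rm out}(x,t,a_1,\dots,a_J)\in\mathbb R^d .$$

**Assumption 1.** *These functions are smooth. Their first and second derivatives in $x$ and in the activations are bounded.*

The quantized network computes $\tilde a_j=\varphi_j(x,t,q_1,\dots,q_{j-1})$ and rounds it:
$$\theta_j=\frac{\tilde a_j}{\delta s_j}-u_j,\qquad q_j=\delta s_j\big(\lfloor\theta_j+U_j\rfloor+u_j\big),\qquad e_j=\frac{q_j-\tilde a_j}{\delta}.$$
Its output is $\tilde f=\varphi_{\rm out}(x,t,q_1,\dots,q_J)$. R2N takes $U_j=\frac12$. SR draws $U_j$ uniformly from $[0,1]$, afresh at every step.

The offsets $u_j$ are uniform on $[0,1]$. The scales $s_j$ have a common smooth density, compactly supported in $(1,2)$. All are independent and are **drawn only once**, so an R2N network is a deterministic function during sampling.

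Let $K_{ji}$ and $G_i$ be the derivatives of $a_j$ and $f$ with respect to a perturbation added to the output of unit $i$. Taylor's theorem gives
$$\tilde a_j-a_j=\delta\sum_{i<j}K_{ji}e_i+O(\delta^2),\qquad \tilde f-f=\delta\sum_jG_je_j+O(\delta^2).\tag{1}$$
Unless stated otherwise, constants may depend on the network but not on $\delta$ or $T$.

### 3.2 THE SAMPLER AND ITS ERROR

We absorb the noise schedule into $f$ and put $h=1/T$ and $t_k=kh$. The Euler sampler is $X_{k+1}=X_k+hf(X_k,t_k)$, started from a random seed $X_0$ that is independent of the rounding. The quantized sampler $\tilde X_k$ uses $\tilde f$ and the same seed.

An argument $(k)$ means evaluation at $(X_k,t_k)$. Let $\Pi_k=\partial X_k/\partial X_0$ and $g_j(k)=(\partial X_T/\partial X_{k+1})\,G_j(k)$. The **first-order error** is
$$\mathcal E=\delta h\sum_{k<T}\sum_jg_j(k)\,e_j(k).$$
This is the linearization used in Appendix H of DD, with rounding errors taken along the full-precision trajectory. We write $g_j(t)$, $K_{ji}(t)$ and $\dot a_j(t)$ for the corresponding quantities along the limiting ODE.

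## 4 THE BIAS OF ROUND-TO-NEAREST

### 4.1 TWO R2N PASSES DIFFER BY AN SR PASS

Evaluate the network at two steps, on inputs that are independent of the rounding. Mark the second evaluation with a prime. Put $D_j=(\tilde a_j-\tilde a_j')/\delta$ and
$$B(\vartheta)=\tfrac1{12}-\tfrac12\{\vartheta\}(1-\{\vartheta\})=\sum_{m\ge1}\frac{\cos2\pi m\vartheta}{2\pi^2m^2},$$
where $\{\vartheta\}$ is the fractional part.

**Lemma 1.** *Condition on the inputs, on $s_j$, and on the randomness of the units before $j$. Then $e_j$ and $e'_j$ have mean zero.*

- *Under SR, they are uncorrelated and have variance $s_j^2/6$.*
- *Under R2N, they have variance $s_j^2/12$ and covariance $s_j^2B(D_j/s_j)$. Moreover, $(q_j-q'_j)/\delta$ is a stochastic rounding of $D_j$ to $s_j\mathbb Z$.*

*Proof.* The phase $\theta_j$ is uniform modulo 1, and $\theta_j'=\theta_j-D_j/s_j$. Given the phase, SR errors are independent and centered, with variance $s_j^2\{\theta_j\}(1-\{\theta_j\})$. Under R2N, $e_j=s_j\psi(\theta_j)$, where $\psi(\theta)=\lfloor\theta+\frac12\rfloor-\theta$ has mean zero and autocorrelation $B$. Finally, $\lfloor\theta_j+\frac12\rfloor-\lfloor\theta'_j+\frac12\rfloor$ is one of the integers adjacent to $D_j/s_j$ and has mean $D_j/s_j$. ∎

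The errors are thus martingale differences in $j$, and
$$\mathbb E|\mathcal E|^2=\delta^2h^2\sum_j\sum_{k,k'}\mathbb E\big[\langle g_j(k),g_j(k')\rangle\, e_j(k)e_j(k')\big].\tag{2}$$

### 4.2 THE EFFECT ON THE DIFFUSION PROCESS

A unit whose value never changes repeats its R2N error at every step, so some motion is necessary. For $k\ne k'$, let
$$Z_j=\frac{a_j(k)-a_j(k')}{t_k-t_{k'}}$$
be the average velocity of unit $j$, viewed as a function of the seed.

**Assumption 2 (motion).** *There is a constant $\kappa$ such that, for all large $T$, all $k\neq k'$ and all $j$:*

*(a) $Z_j$ has a density bounded by $\kappa$. So does $(Z_i,Z_j)$ for each unit $i$ upstream of $j$.*

*(b) There is a vector field $b$ on seed space with $|b|\le\kappa$ and $b\cdot\nabla Z_j=1$, such that $|\mathbb E\,b\cdot\nabla\phi|\le\kappa(\mathbb E\phi^2)^{1/2}$ for all bounded Lipschitz $\phi$.*

For example, let the seed density be smooth and compactly supported. Suppose that on its support the seed gradients of the ODE's average velocities are nonzero and pairwise linearly independent, for all pairs of times including equal ones. The Euler velocities converge in $C^2$. Hence (a) follows from the coarea formula, and (b) follows by integrating by parts with $b=\nabla Z_j/|\nabla Z_j|^2$. Section 5 gives an example with Gaussian seeds.

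Lemma 1 suggests how to describe two times that are $y\delta$ apart. Define recursively
$$D_j(t,y)=y\,\dot a_j(t)+\sum_{i<j}K_{ji}(t)\big(\mathrm{SR}_{s_i}(D_i)-D_i\big),\tag{3}$$
where $\mathrm{SR}_s$ is a fresh stochastic rounding to $s\mathbb Z$. This is a Jacobian–vector product computed with SR. Set
$$R(D)=\mathbb E_s[s^2B(D/s)],\qquad\Gamma(t,y)=\sum_j\mathbb E\big[|g_j(t)|^2R(D_j(t,y))\big],\qquad V_0=\int_0^1\Gamma(t,0)\,dt .$$

**Theorem 1.** *Under Assumptions 1 and 2, let $\delta\to0$ and $T\to\infty$.*

*(a) $\mathbb E|\mathcal E_{\rm SR}|^2=(2V_0+o(1))\,\delta^2/T$, and*
$$\Big|\,\mathbb E|\mathcal E_{\rm R2N}|^2-\tfrac12\,\mathbb E|\mathcal E_{\rm SR}|^2\Big|\le C\delta^3 .$$

*(b) If $T\delta\to\tau\in(0,\infty)$, then*
$$\frac{T}{\delta^2}\,\mathbb E|\mathcal E_{\rm R2N}|^2\to V(\tau):=V_0+2\sum_{r\ge1}\int_0^1\Gamma(t,r/\tau)\,dt .$$

*(c) If $T\delta\to\infty$, then*
$$\delta^{-3}\,\mathbb E|\mathcal E_{\rm R2N}|^2\to A:=2\int_0^1\!\!\int_0^\infty\Gamma(t,y)\,dy\,dt.$$
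*Each unit contributes a nonnegative amount to $A$. A unit with no other unit upstream contributes*
$$\frac{\zeta(3)\,\mathbb Es^3}{2\pi^2}\int_0^1p_{j,t}(0)\,dt,$$
*where $p_{j,t}$ is the continuous density of the measure $\mathbb E[|g_j(t)|^2;\ \dot a_j(t)\in\cdot\,]$.*

The last formula attributes a first-layer unit's persistent error to the moments when it nearly stands still. When $A>0$, R2N wins in first-order mean square for small $T\delta$, and SR wins for large $T\delta$.

Rounding is discontinuous, so linearizing the sampler needs justification. A deviation of $\epsilon\delta$ in the state changes roughly a fraction $\epsilon$ of the rounding decisions. Without cancellation, this would matter as much as $\mathcal E$ itself.

**Theorem 2.** *Under Assumptions 1 and 2(a), assign R2N or SR to each unit in any fixed way. As $\delta\to0$ and $T\to\infty$,*
$$\frac{\tilde X_T-X_T-\mathcal E}{\delta\sqrt{1/T+\delta}}\to0\quad\text{in probability.}$$

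**Corollary 1.** *Suppose that Assumptions 1 and 2 hold and $V_0>0$. If $T\to\infty$ and $T\delta\to0$, then*
$$\liminf\,\mathbb P\big(|\tilde X_T^{\rm SR}-X_T|>|\tilde X_T^{\rm R2N}-X_T|\big)>0 .$$

In this range, the probability that SR loses does not decay with the number of steps.

### 4.3 THE EFFECT OF DEPTH

Now consider a sequence of networks of growing width, with a fixed number $L$ of layers. Each unit depends only on the input and on earlier layers. In this subsection and the next, we fix the inputs and the scales $s_j\in[1,2]$, and we assume no motion. We take $\delta$ small enough that the remainders in the first equation of (1) are $o(\delta)$ uniformly along the sequence.

**Assumption 3 (dense Jacobians).** *At the inputs considered, the blocks of $K$ between any two layers have bounded operator norm, and their largest entry tends to zero. There is a gain $\gamma>0$ such that, for each unit $j$ and each earlier layer $l$,*
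$$\sum_{i\in\text{layer }l}K_{ji}^2s_i^2\ge\gamma s_j^2 .$$

For two steps, let $\rho_j$ be the correlation of $e_j$ and $e_j'$. Let $c_i=1$ for R2N units and $c_i=2$ for SR units, and put
$$v_j=\sum_{i<j}\frac{s_i^2}{12}\Big(c_i\big(K_{ji}^2+K_{ji}'^{\,2}\big)-2\rho_iK_{ji}K'_{ji}\Big),\qquad F(w)=\frac6{\pi^2}\sum_{m\ge1}\frac{e^{-2\pi^2m^2w}}{m^2}.$$

**Theorem 3.** *Under Assumptions 1 and 3, uniformly over the R2N units,*
$$\rho_j=\frac6{\pi^2}\sum_{m\ge1}\frac1{m^2}\cos\Big(2\pi m\,\frac{a_j-a_j'}{\delta s_j}\Big)e^{-2\pi^2m^2v_j/s_j^2}+o(1).\tag{4}$$
*Suppose that the first $l_0$ layers contribute at least $ws_j^2$ to every later $v_j$, for a fixed $w>0$, and that the remaining layers use R2N. Define*
$$w_{l_0+1}=w,\qquad w_{l+1}=w_l+\tfrac\gamma6\big(1-F(w_l)\big).$$
*Then $|\rho_j|\le F(w_l)+o(1)$ in each layer $l>l_0$, and*
$$F(w_l)\le C e^{-c(l-l_0)}\log(e+1/w),\tag{5}$$
*where $c,C>0$ depend only on $\gamma$.*

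A decorrelation of size $w$ thus needs only about $\log\log(1/w)$ layers to reach constant size. After that, the errors of the deterministic rule rapidly become uncorrelated.

### 4.4 ONE STOCHASTIC LAYER

Theorem 3 suggests a hybrid rule: use SR in the first $l_0$ layers and R2N in the rest. Define the sensitivity of layer $l$ by
$$W_l=\sum_{j\in\text{layer }l}\ \sum_ks_j^2|g_j(k)|^2 .$$

**Corollary 2.** *Fix $T$, and let Assumptions 1 and 3 hold at every step. With $w=l_0\gamma/3$,*
$$\frac{\mathbb E|\mathcal E_{\rm hybrid}|^2}{\mathbb E|\mathcal E_{\rm SR}|^2}\le\frac12+\frac{\sum_{l\le l_0}W_l+(T-1)\sum_{l>l_0}F(w_l)W_l}{2\sum_lW_l}+o(1).$$
*If $l_0=1$, $\gamma=1$ and the $W_l$ are equal, this is at most*
$$\frac{L+1+T/1100}{2L}+o(1).$$

For $L=T=50$, the last bound is about $0.51$. The corollary also covers static inputs, such as a text embedding, where pure R2N repeats the same error at every step.

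## 5 A DEEP DENOISER FOR GAUSSIAN DATA

For isotropic Gaussian data, the sampling ODE is $\dot x=-x$ after a change of time. Take $d=n$ and a standard Gaussian seed, and compute the field through $L$ rounded layers:
$$a^{(1)}=x,\qquad a^{(l+1)}=O_la^{(l)},\qquad f=-(O_{L-1}\cdots O_1)^\top a^{(L)} .$$
The $O_l$ are orthogonal, and every product of consecutive ones has entries $O(\sqrt{\log n/n})$. Independent Haar matrices have this property with high probability.

By Theorem 1, the limiting ratio of the R2N mean square error to the SR one at $T\delta=\tau$ is $V(\tau)/2V_0$.

**Theorem 4.** *These networks satisfy Assumptions 1 and 2 for large $n$. There are $c,C>0$, depending only on the law of the scales, such that for every $L$ and $\tau>0$,*
$$\limsup_{n\to\infty}\Big|\frac{V(\tau)}{2V_0}-\frac12\Big|\le\frac{C\tau}{L},\qquad\liminf_{n\to\infty}\frac{V(\tau)}{2V_0}\ge\frac{c\tau}{L}.$$

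SR pays its extra variance in all $L$ layers, whereas the persistent error of R2N stays bounded as layers are added. The crossover is therefore at $T=\Theta(L/\delta)$.

## 6 CONCLUSION

In the model studied here, R2N activations receive dither from two sources: their motion along the trajectory, and the rounding of earlier layers. When either source is strong enough, SR doubles the variance and has little bias left to remove. This suggests keeping SR for weights and for the first rounded tensors, especially static ones, and using R2N deeper in the network.

## A PROOF OF THEOREM 1

The variable $1/s$ has a smooth, compactly supported density. Hence $\mathbb E[s^pe^{2\pi i\xi/s}]$ decays faster than any power of $|\xi|$, for each $p$.

The function $B$ is Lipschitz, and its Fourier series has no constant term. It follows that $R$, its almost-everywhere derivative $R'$, and its termwise primitive $R_1$ satisfy
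$$|R(D)|+|R'(D)|+|R_1(D)|\le C(1+|D|)^{-2}.\tag{6}$$

**Lemma 2.** *Under R2N, for $k>k'$ and $y=(t_k-t_{k'})/\delta$,*
$$\big|\mathbb E[\langle g_j(k),g_j(k')\rangle\, e_j(k)e_j(k')]\big|\le C(1+y)^{-5/4}.$$
*For a linear network with $|g_j|\le1$, the constant is bounded by a polynomial in $\kappa$ and $\nu^2=\max_{i\le j}\sup_t\sum_rK_{ir}^2$, independently of the width.*

*Proof.* We may assume $y\ge1$. Put $H=\langle g_j(k),g_j(k')\rangle$. By Lemma 1, the expectation equals $\mathbb E[HR(D_j)]$. By (1),
$$D_j=yZ_j+M_j+O(\delta),\qquad M_j=\sum_{i<j}(K_{ji}e_i-K'_{ji}e'_i).$$
Given the seed, each fixed moment of $M_i$, for $i\le j$, is bounded by a polynomial in $\nu$, by Azuma's inequality.

Let $\omega=(1+y|Z_j|)^{-2}$, so that $\mathbb E\omega\le C/y$. By (6), dropping the $O(\delta)$ term costs at most $C\delta\,\mathbb E\omega\le C/y^2$, since $y\le1/\delta$. For a linear network this term is absent.

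*Step 1: decoupling the upstream units.* Condition on the seed and on the units before $i$, and suppose $|D_i|\ge1$. Cut the line into intervals of length $1/|D_i|$, and replace the density of $1/s_i$ by its average on each interval. This changes its law by at most $C/|D_i|$ in total variation.

Under the averaged law, the phase difference $D_i/s_i\bmod1$ is uniform and independent of the interval. Call it $\bar\vartheta$. Draw $1/\bar s_i$ afresh from the original law, conditioned on that interval. Then $\bar s_i$ has the law of $s_i$ and is independent of $\bar\vartheta$.

Couple the original and averaged laws maximally. With probability at least $1-C/|D_i|$, the true phase difference equals $\bar\vartheta$ and $|s_i-\bar s_i|\le C/|D_i|$. If $|D_i|<1$, simply draw $\bar s_i$ and $\bar\vartheta$ independently.

Set $\bar e_i=\bar s_i\psi(\theta_i)$ and $\bar e_i'=\bar s_i\psi(\theta_i-\bar\vartheta)$. The conditional law of this pair is fixed. These pairs are therefore i.i.d., centered, and independent of the seed.

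Define $\bar M_j$ as $M_j$ with the new pairs. Then $M_j-\bar M_j$ is a martingale sum. Also,
$$(1+|D_i|)^{-1}\le\frac{1+|D_i-yZ_i|}{1+y|Z_i|}.$$
Together these give
$$\Delta^2:=\mathbb E\big[|M_j-\bar M_j|^2\,\big|\,X_0\big]\le C\sum_{i<j}\frac{K_{ji}^2+K_{ji}'^{\,2}}{1+y|Z_i|}.$$
By (6) and the moment bounds, replacing $M_j$ by $\bar M_j$ costs at most $C\,\mathbb E[\omega\Delta]$.

Split according to whether $|Z_i|<y^{-1/2}$. Assumption 2(a) gives $\mathbb E[\omega/(1+y|Z_i|)]\le Cy^{-3/2}$. Thus
$$\mathbb E[\omega\Delta]\le(\mathbb E\omega)^{1/2}(\mathbb E\,\omega\Delta^2)^{1/2}\le Cy^{-5/4}.$$

*Step 2: the decoupled term.* Fix the new pairs, and let $\Theta=yZ_j+\bar M_j$, a function of the seed. Then
$$yR(\Theta)=b\cdot\nabla R_1(\Theta)-R(\Theta)\,b\cdot\nabla\bar M_j .$$
The seed gradients of $H$ and $\bar M_j$ are bounded, and they vanish for a linear network. Apply Assumption 2(b) to $\phi=HR_1(\Theta)$ and average over the pairs. This gives
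$$|\mathbb E[HR(\Theta)]|\le\frac Cy\big(\mathbb E[R_1(\Theta)^2+R(\Theta)^2]\big)^{1/2}\le Cy^{-3/2}.\qquad∎$$

*Proof of Theorem 1.* In (2), SR has only diagonal terms, and they are exactly twice those of R2N. The R2N diagonal is $(V_0+o(1))\delta^2h$ by bounded convergence. By Lemma 2, the other terms sum to at most
$$C\delta^2h\sum_{r\ge1}(1+rh/\delta)^{-5/4}\le C\delta^3 .$$
This proves (a).

Now fix the seed, and let $t_k\to t$ and $(t_k-t_{k'})/\delta\to y$. Then $Z_j\to\dot a_j(t)$, and both $K$ and $K'$ tend to $K(t)$. By Lemma 1, $e_i-e_i'$ has the conditional law of $\mathrm{SR}_{s_i}(D_i)-D_i$, which is weakly continuous in $D_i$. By induction on $j$, the vector $(D_j)$ converges in law to (3).

The summand of (2), summed over $j$, therefore tends to $\Gamma(t,y)$. Lemma 2 supplies a dominating function both for the sum over lags in (b) and for the Riemann sum in (c). Each unit's contribution to $A$ is a limit of variances, so it is nonnegative.

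For the last claim, Assumption 2 gives
$$\big|\mathbb E[H\phi'(Z_j)]\big|\le C\|\phi\|_{L^2(\mathbb R)}$$
for every test function $\phi$. Passing to the limit shows that $p_{j,t}$ is bounded in $H^1(\mathbb R)$, so its Fourier transform is integrable. With no unit upstream, $D_j=y\dot a_j$. Fourier inversion then gives
$$\iint_{\mathbb R^2}R(yz)\,p_{j,t}(z)\,dz\,dy=\sum_{m\ne0}\frac{\mathbb Es^3}{4\pi^2|m|^3}\,p_{j,t}(0),$$
where the $z$ integral is taken first. ∎

## B FEEDBACK THROUGH THE SAMPLER

*Proof of Theorem 2.* Put $\epsilon=\sqrt{h+\delta}$. The symbol $\lesssim$ hides constants and powers of $\log(1/\epsilon)$. Define
$$\eta_k=\Pi_k^{-1}\frac{\tilde X_k-X_k}\delta,\qquad z_k(\zeta)=\Pi_{k+1}^{-1}\sum_jG_j(k)\,e_j(X_k+\delta\Pi_k\zeta,\,t_k),\qquad S_k=h\sum_{i<k}z_i(0).$$
At a given step, SR units use the same $U_j$ for all $\zeta$.

For small $h$, the matrices $\Pi_k^{\pm1}$ are bounded. Gronwall's inequality bounds $\eta_k$. By (1),
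$$\eta_{k+1}=\eta_k+hz_k(\eta_k)+O(h\delta),\qquad\mathcal E=\delta\,\Pi_TS_T .$$
It suffices to show that $\eta_T-S_T=o(\epsilon)$ with probability tending to one.

*Step 1: estimates for a fixed shift.* Let $N_k(\zeta,\lambda)$ count the units for which $\theta_j+U_j$, at step $k$ and shift $\zeta$, is within $C_1\lambda$ of an integer. Here $C_1$ is a large constant.

If this count is zero, induction on $j$ shows that no $q_j$ changes when $\zeta$ moves by at most $\lambda$. Hence
$$|z_k(\zeta')-z_k(\zeta)|\le C\lambda+CN_k(\zeta,\lambda)\qquad\text{whenever }|\zeta'-\zeta|\le\lambda.\tag{7}$$
The same bound holds for each $e_j$. Given the seed, $\mathbb EN_k(\zeta,\lambda)$ is a constant that is at most $C\lambda$.

Let $I$ be a block of consecutive steps, of duration $|I|$. For fixed $|\zeta|\le1$, we claim that
$$\begin{aligned}
\mathbb E\Big|h\sum_Iz_k(0)\Big|^2&\lesssim|I|\epsilon^2,\\
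\operatorname{Var}\Big(h\sum_IN_k(\zeta,\lambda)\Big)&\lesssim|I|\epsilon^2\lambda,\\
\mathbb E\Big|h\sum_I\big(z_k(\zeta)-z_k(0)\big)\Big|^2&\lesssim|I|\epsilon^2|\zeta|^{1/4}.
\end{aligned}\tag{8}$$

It is enough to treat each unit separately. For an SR unit, the terms at different steps are uncorrelated. For an R2N unit, let $\psi_1,\psi_2$ be mean-zero functions on the circle. Expanding in Fourier series and averaging over $(s_j,u_j)$ gives, for $p=0,2$,
$$\big|\mathbb E\,s_j^p\,\psi_1(\theta_j)\psi_2(\theta_j')\big|\le C\|\psi_1\|_2\|\psi_2\|_2(1+|D_j|)^{-2}.$$
At lag $y\delta$ we have $|D_j|\ge y|Z_j|-C$, even with shifts. The seed average of the last factor is therefore at most $C/(1+y)$. Moreover,
$$h\sum_{r=0}^T(1+rh/\delta)^{-1}\le C\big(h+\delta\log(1/\delta)\big)\lesssim\epsilon^2 .$$
This proves the first two bounds in (8), since the centered indicator has squared norm $O(\lambda)$.

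For the third bound, (7) shows that the covariance given the seed is also at most $C|\zeta|$. It is therefore at most $C|\zeta|^{1/4}(1+y|Z_j|)^{-3/2}$, and we sum as before.

*Step 2: a good event.* Set
$$\beta=\frac1{100d},\qquad\lambda_+=\epsilon^{1-\beta},\qquad\lambda_-=\epsilon^{1+\beta},\qquad\ell=\epsilon^{1/8}.$$
Split the steps into windows of duration between $\ell$ and $2\ell$. Let $\mathcal N$ be a $\lambda_-$-net of the ball of radius $\lambda_+$, with $|\mathcal N|\le C\epsilon^{-1/50}$.

We use the Rademacher–Menshov inequality in the form of Serfling (1970). If every block sum of $m$ terms has second moment at most $c_0$ times its number of terms, then the largest partial sum has second moment at most $c_0m\log_2^2(2m)$. Since the $z_k$ are bounded, we may first group the steps into blocks of duration of order $\epsilon^2$.

With probability tending to one, the following four statements hold.

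1. $\max_k|S_k|\le\lambda_+/4$. Indeed, the second moment of this maximum is $\lesssim\epsilon^2$.

2. $S$ oscillates by more than $\lambda_-$ on at most $\epsilon^{-3\beta}$ windows. Each window has probability $\lesssim\ell\epsilon^{-2\beta}$ of this.

3. On every window, $h\sum_IN_k(\zeta,\lambda)\le C\ell\lambda$, both for $(\zeta,\lambda)=(0,\lambda_+)$ and for all $(\zeta,3\lambda_-)$ with $\zeta\in\mathcal N$. By Chebyshev's inequality, each of these $O(\epsilon^{-0.15})$ conditions fails with probability $\lesssim\epsilon^{0.86}$.

4. $\sum_I\max_{\zeta\in\mathcal N}|h\sum_{k\in I}(z_k(\zeta)-z_k(0))|\le\epsilon^{1.01}$. The expectation of the left side is $\lesssim\ell^{-1/2}|\mathcal N|^{1/2}\epsilon\lambda_+^{1/8}\lesssim\epsilon^{1.05}$.

*Step 3: following the true trajectory.* Work on this event, up to the first step at which $|\eta_k|>\lambda_+$. By (7) and statement 3, $\eta-S$ changes by at most $C\ell\lambda_+=o(\lambda_-)$ within any window.

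Consider a completed window that is not exceptional in statement 2. On it, $\eta$ stays within $3\lambda_-$ of one point $\zeta\in\mathcal N$. By (7) and statement 3, the change in $\eta-S$ across the window is at most
$$\Big|h\sum_I\big(z_k(\zeta)-z_k(0)\big)\Big|+C\ell\lambda_- .$$
Summing over all windows, including the exceptional ones and the current one, gives
$$|\eta_k-S_k|\le\epsilon^{1.01}+C\lambda_-+C(\epsilon^{-3\beta}+1)\ell\lambda_+=o(\epsilon).$$
With statement 1, this gives $|\eta_k|\le\lambda_+/2$. So the exit never occurs, and the bound holds at $k=T$. ∎

*Proof of Corollary 1.* Let $Y$ and $Y'$ be $|\mathcal E|^2/(\delta^2h)$ for SR and R2N respectively. Theorem 1 gives $\mathbb E(Y-Y')\to V_0$, and Azuma's inequality gives $\mathbb EY^2\le C$. Since $Y-Y'\le Y$,
$$V_0/2-o(1)\le\mathbb E[Y;\ Y-Y'>V_0/2]\le\big(C\,\mathbb P(Y-Y'>V_0/2)\big)^{1/2}.$$
Both $Y$ and $Y'$ are tight. By Theorem 2, they differ from the true normalized squared errors by $o(1)$ in probability. ∎

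## C WIDE NETWORKS

*Proof of Theorem 3.* We have $D_j=(a_j-a'_j)/\delta+M_j+o(1)$, with $M_j$ as in Lemma 2. Put $r_i=12B(D_i/s_i)$ for R2N units and $r_i=0$ for SR units. By Lemma 1, $\rho_i=\mathbb Er_i$ and $\operatorname{Var}M_j=v_j$.

We prove (4) by induction over the layers, together with the following statement:

$(*)$ For deterministic weights $\alpha$ on the layer with $\|\alpha\|_1=O(1)$ and $\|\alpha\|_\infty=o(1)$, we have $\operatorname{Var}\sum_i\alpha_ir_i\to0$.

Assume $(*)$ for all earlier layers, and choose any units $j,j'$ of the current layer in each network. The pair $(M_j,M_{j'})$ is a martingale sum with uniformly small increments. Each entry of its predictable covariation differs from its mean by a sum $\sum_i\alpha_i(r_i-\rho_i)$. The weights have the form
$$\alpha_i=-\frac{s_i^2}{12}\big(K_{ji}K'_{j'i}+K'_{ji}K_{j'i}\big).$$
By Assumption 3 they are admissible in $(*)$, so the predictable covariation concentrates.

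A martingale array with uniformly vanishing increments, whose predictable covariation converges in probability to a constant, is asymptotically Gaussian with that covariance (Hall & Heyde, 1980). We apply this along subsequences. Since the translates of $B$ are uniformly bounded and Lipschitz, we may replace $(M_j,M_{j'})$ by a Gaussian pair with the same covariance, at a cost of $o(1)$. The error is uniform because $j$ and $j'$ were arbitrary. The Fourier series of $B$ now gives (4).

For jointly Gaussian $\xi,\xi'$ and Lipschitz $\phi,\phi'$, Gaussian interpolation gives
$$|\operatorname{Cov}(\phi(\xi),\phi'(\xi'))|\le\operatorname{Lip}(\phi)\operatorname{Lip}(\phi')\,|\operatorname{Cov}(\xi,\xi')|.$$
Hence $|\operatorname{Cov}(r_j,r_{j'})|\le C|\operatorname{Cov}(M_j,M_{j'})|+o(1)$. The matrix of the covariances on the right has bounded operator norm, so its rows have bounded Euclidean norm. Therefore
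$$\operatorname{Var}\sum_j\alpha_jr_j\le C\|\alpha\|_1\|\alpha\|_2+o(1)\to0 .$$
This proves $(*)$ and completes the induction.

An R2N layer with $|\rho_i|\le F(w_l)+o(1)$ contributes at least $\frac\gamma6(1-F(w_l))s_j^2-o(1)$ to each later $v_j$. The function $F$ is continuous and decreasing. So (4) and another induction give $|\rho_j|\le F(w_l)+o(1)$.

For (5), the terms with $m\ge w^{-1/2}$ show that
$$1-F(w)\ge c\min(\sqrt w,1).\tag{9}$$
Thus $w_{l+1}\ge c'\sqrt{w_l}$ while $w_l\le1$, where $c'$ depends on $\gamma$. In other words, $\log(c'^2/w_l)$ is at least halved at each layer while it is positive. After $\log_2\log(e+1/w)+O(1)$ layers, $w_l$ exceeds a positive constant. From then on it grows at least linearly. Since $F(w)\le e^{-2\pi^2w}$, this gives (5). ∎

*Proof of Corollary 2.* Each SR layer contributes at least $\gamma s_j^2/3$ to every later $v_j$. The first bound follows from Theorem 3, Eq. (2), and
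$$\sum_{k\ne k'}|\langle g_j(k),g_j(k')\rangle|\le(T-1)\sum_k|g_j(k)|^2 .$$
For $l_0=\gamma=1$, we have $F(w_2)=F(1/3)<8.45\cdot10^{-4}$. Each further layer increases $w_l$ by more than $0.1665$, and so multiplies $F$ by less than $0.038$. Hence
$$\sum_{l\ge2}F(w_l)<8.8\cdot10^{-4}<\frac1{1100}.\qquad∎$$

## D PROOF OF THEOREM 4

Assumption 1 is immediate. We have $X_k=(1-h)^kX_0$, so $Z_j=c_{kk'}\langle o_j,X_0\rangle$. Here $o_j$ is a unit vector, and $\frac14\le|c_{kk'}|\le1$ for $T\ge2$.

For units in different layers, $\langle o_i,o_j\rangle=K_{ji}=o(1)$. This gives Assumption 2(a). Gaussian integration by parts with $b=o_j/c_{kk'}$ gives 2(b). The constant $\kappa$ is absolute.

Also $|g_j(t)|=e^{t-1}$, so
$$V_0=c_0nL,\qquad c_0=\frac{(1-e^{-2})\,\mathbb Es^2}{24}.$$

Let $n\Gamma_l$ be the contribution of layer $l$ to $\Gamma$. In that layer $\nu^2\le l$, so Lemma 2 gives, uniformly in $n$,
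$$|\Gamma_l(t,y)|\le Cl^C(1+y)^{-5/4}.\tag{10}$$

Fix $t$ and $y>0$. Since the network is linear, (3) describes exactly two passes whose inputs differ by $\delta y\dot X(t)$. Condition on the seed and the scales. Assumption 3 then holds with $\gamma=\frac14$.

The first layer contributes $\frac16\sum_iK_{ji}^2s_i^2(1-\rho_i)$ to $v_j$. As functions of the seed and the scales, the variables $s_i^2(1-\rho_i)$ are i.i.d. and bounded. By (9), their mean satisfies
$$\mathbb E\big[s^2\big(1-F(y^2e^{-2t}/s^2)\big)\big]\ge c\min(y,1).$$
Now apply Hoeffding's inequality and a union bound over the $nL$ units. With probability tending to one, Theorem 3 applies with $l_0=1$ and $w=c'\min(y,1)$. Hence
$$\limsup_n|\Gamma_l(t,y)|\le Ce^{-cl}\log(e+1/y).\tag{11}$$

Take the geometric mean of (10) and (11), with weights $9/10$ and $1/10$. After decreasing $c$,
$$\limsup_n|\Gamma_l(t,y)|\le Ce^{-cl}\log(e+1/y)\,(1+y)^{-9/8}.$$
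The right side is decreasing and integrable in $y$. Its sum over $y=r/\tau$, $r\ge1$, is therefore at most $C\tau e^{-cl}$. The bound (10) allows the limit in $n$ to pass through this sum and through the integral over $t$. Summing over $l$ gives
$$\limsup_n\frac{|V(\tau)-V_0|}{n}\le C\tau,$$
which is the first claim.

For the second claim, every layer's contribution to $V(\tau)$ is a limit of variances, and so is nonnegative. The first layer has
$$\Gamma_1(t,y)=\tfrac1{12}\,e^{2t-2}\,\mathbb E\big[s^2F(y^2e^{-2t}/s^2)\big].$$
This is positive for all $y$, and bounded below for $y\le1$. The lags $0\le r\le\tau$ alone therefore give $V(\tau)\ge cn\tau$. ∎

## E LIMITATIONS

The grids are uniform, with an independent offset for each unit. Theorems 1, 2 and 4 also use independent scales. Standard FP8 grids do not have this form, so our results do not apply to them directly. Weights are taken to be exact, and nothing here weakens the case for DD's stochastic weights.

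The mean-square statements concern the first-order error. Theorem 2 relates it to the true error only in probability, at fixed width, and for moving activations. It does not cover the fixed-$T$ setting of Corollary 2. The wide limits are taken after $\delta$ is made small, so they omit the $O(\delta^2)$ bias caused by curvature.

We ran no experiments. DD reports a benefit from activation SR at practical step counts in its M4E3 format. Static or slowly moving tensors, which Assumption 2 excludes, are one possible cause. Whether the hybrid rule keeps that benefit in a trained model remains to be tested.
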